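# The Exact Sample Complexity of Linear System Identification at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the problem-specific sample complexity of linear system identification, as defined by Jedra and Proutiere, up to a factor $1+o(1)$ when the failure probability $\delta$ tends to zero and the accuracy $\epsilon$ is fixed. In state dimension at least three, it equals $\log(1/\delta)/E$ for an explicit exponent $E$. For uncontrolled systems, stable or not, $E$ is given by a Riccati equation. Only repeated eigenvalues on or outside the unit circle are excluded. For systems with bounded inputs, $E$ is the value of a risk-sensitive control problem, and we construct an adaptive policy that attains it. This covers almost every system once $\epsilon$ is below a system-dependent threshold. For stable systems, the policy does as well as a controller that is told the least favorable dynamics. Explosive modes insert an all-pass filter into the feedback loop, which can make the optimal design for the known system unattainable.

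## I. Introduction

Two basic questions in system identification are how long an experiment must last and which inputs make it shortest. For linear systems, finite-time analyses of least squares [2]–[5] give sufficient durations. Jedra and Proutiere [1] asked for the necessary duration, system by system. They showed that identifying $x_{t+1}=Ax_t+Bu_t+w_t$ with accuracy $\epsilon$ and confidence $1-\delta$, throughout a neighborhood of the system, requires

$$\lambda_{\min}(\mathbb E V_T)\ge \frac1{2\epsilon^2}\log\frac1{2.4\delta},\tag{1}$$

where $V_T$ is the Gram matrix of the states and inputs. They expected their bounds to be tight, and proposed to design inputs by maximizing the left-hand side.

In this paper, we compute the sample complexity itself as $\delta\to0$. It is governed by the Laplace transform of $V_T$ rather than its mean. We prove lower and upper bounds in terms of this transform that hold under every policy (Propositions 1 and 2), and then optimize them.

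We first treat uncontrolled systems (Theorem 1). The sample complexity is $(1+o(1))\log(1/\delta)/E$, with

$$E=\min_{\|\bar A-A\|_F\le\sqrt8\epsilon}\ \min_{\|v\|=\epsilon}\ \tfrac12\log\det(I+P),\qquad P=vv^\top+\bar A^\top P(I+P)^{-1}\bar A,$$

where $P$ is the smallest positive semidefinite solution. The formula holds across the unit circle. It shows that (1) is short by a factor of four for stable systems at high accuracy, and by an unbounded factor for some orthogonal and explosive ones.

We then solve the design problem for inputs in a compact symmetric set (Theorem 2), with arbitrary feedback and no resets. The criterion proposed in [1] turns out to be the limit $\epsilon\to0$ of the exact criterion when the system is stable. For an explosive system it can be unattainable even in this limit.

## II. Related work

For stable systems and small $\epsilon$, least squares matches the gramian bound up to constant factors [5]. Error bounds matching its central limit behavior appear in [6]. Explosive systems are analyzed in [3], [4], and [4] shows that least squares can be inconsistent when an explosive eigenvalue is repeated.

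For controlled systems, [7], [8] give designs that are optimal up to constant factors under power constraints. The recent work [9] does so for centered inputs, with known $B$ and resets. Finite model classes are studied in [10], and open-loop design under amplitude constraints in [11]. To our knowledge, the optimal exponent at fixed accuracy was not known for either controlled or uncontrolled multivariate systems.

Minimax large-deviation theory for non-adaptive experiments is developed in [12], and large deviations of scalar least squares in [13]. Adaptive experiments with a fixed budget are harder. In best-arm identification, the exponent obtained in [14] is a limit of optimizations over ever more batches, and attainability of the simpler oracle exponent is left open there. Here the oracle exponent is attainable for stable systems, because the Euclidean loss makes the design game convex.

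Our policy borrows the idea of approachability [15], implemented with exponential weights. A related use of online learning at fixed confidence appears in [16]. The Riccati formula for exponential quadratic costs is classical [17].

## III. Problem formulation

We consider the system

$$x_{t+1}=\theta z_t+w_t,\qquad x_0=0,\qquad \theta=[A\ B],\qquad z_t=(x_t,u_t)\in\mathbb R^{d+p},$$

with i.i.d. noise $w_t\sim\mathcal N(0,I_d)$ and $d\ge3$. The system is uncontrolled if $p=0$. Otherwise $u_t$ lies in a compact set $\mathcal U=-\mathcal U$ that spans $\mathbb R^p$. An algorithm consists of an estimator and a policy, which chooses $u_t$ from the past and an independent random seed.

Fix a system $\theta_\star$ and $\epsilon>0$. Let $K$ and $K_0$ be the closed Frobenius balls around $\theta_\star$ of radii $3\epsilon$ and $\sqrt8\epsilon$.

**Definition 1.** The *error* of an algorithm on a set $S$ is $\sup_{\theta\in S}\mathbb P_\theta(\|\hat\theta_T-\theta\|_F>\epsilon)$. Let $\delta_T$ be the infimum over algorithms of the error on $K$. The *sample complexity* $\tau(\delta)$ is the least $T$ at which some algorithm has error at most $\delta$ on $K$.

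An algorithm can freeze its estimate, so $\tau(\delta)$ is the least sample complexity of an $(\epsilon,\delta)$-locally-stable algorithm in the sense of [1]. As in that definition, the algorithm may depend on $K$. If $-T^{-1}\log\delta_T\to E\in(0,\infty)$, then $\tau(\delta)\sim\log(1/\delta)/E$.

For a given policy and $Q\succeq0$, write

$$V_T=\sum_{t<T}z_tz_t^\top,\qquad \Phi_T(\theta,Q)=\mathbb E_\theta\exp\big(-\tfrac12\operatorname{tr}QV_T\big).$$

An eigenvalue is *explosive* if its modulus exceeds one. Let $\mathcal G$ be the set of $\theta$ for which $A$ has no repeated eigenvalue of modulus at least one. This set is open, and its complement has measure zero.

Let $\mathcal T$ be the event that $\|w_t\|\le T$ for all $t\le2T$. Its complement has probability at most $e^{-T^2/5}$ for large $T$. Constants $c,C$ do not depend on $T$ or on the policy.

## IV. Sample Complexity for Uncontrolled Systems

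The first two subsections allow inputs, since we use them again in Section V.

### A. Change of Measure over a Circle

Fix $\bar\theta$ and a vector $v$ of norm $r>\epsilon$, with $\|\bar\theta-\theta_\star\|_F^2+r^2\le9\epsilon^2$. Since $d\ge3$, some plane in $\mathbb R^d$ is orthogonal to $(\bar\theta-\theta_\star)v$. Draw $a$ uniformly from its unit circle. By Pythagoras, $\theta_a=\bar\theta+av^\top$ lies in $K$. Under any policy, its likelihood ratio against $\bar\theta$ is

$$\exp\big(a^\top m_T-\tfrac12v^\top V_Tv\big),\qquad m_T=\sum_{t<T}(x_{t+1}-\bar\theta z_t)\,z_t^\top v .$$

Fix the data and the estimate. At least half of the circle has $a^\top m_T\ge0$. The matrices $\theta_a$ form a circle of radius $r$, of which a ball of radius $\epsilon$ covers a fraction at most $\arcsin(\epsilon/r)/\pi$. So on a fraction at least $\arccos(\epsilon/r)/\pi$ of the circle, the estimate is wrong and the likelihood ratio is at least $e^{-v^\top V_Tv/2}$. Now integrate under $\mathbb P_{\bar\theta}$.

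Any $Q\succeq0$ of trace $r^2$ is a convex combination of matrices $vv^\top$ with $\|v\|=r$. By Hölder's inequality, $\Phi_T(\bar\theta,Q)$ is at most the largest of the corresponding $\Phi_T(\bar\theta,vv^\top)$. We have proved:

**Proposition 1.** *Let $Q\succeq0$ have trace $r^2>\epsilon^2$, and let $\|\bar\theta-\theta_\star\|_F^2+r^2\le9\epsilon^2$. For every $T$, every algorithm has error on $K$ at least*

$$\frac{\arccos(\epsilon/r)}{\pi}\,\Phi_T(\bar\theta,Q).$$

Taking $r=2\epsilon$ and applying Jensen's inequality recovers (1), with $3$ in place of $2.4$.

### B. A Matching Estimator

Let $\ell(\theta)=\frac12\sum_{t<T}\|x_{t+1}-\theta z_t\|^2$. Let $\hat\theta$ minimize $\ell$ over the *smaller* ball $K_0$, with ties broken by distance to the center.

Suppose that $\theta\in K$ and that $\Delta=\theta-\hat\theta$ has norm greater than $\epsilon$. We have $\nabla\ell(\hat\theta)=-\mu(\hat\theta-\theta_\star)$ with $\mu\ge0$, and $\mu=0$ unless $\hat\theta$ is on the boundary of $K_0$. On that boundary,

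$$9\epsilon^2\ge\|\theta-\theta_\star\|_F^2=8\epsilon^2+2\langle\hat\theta-\theta_\star,\Delta\rangle+\|\Delta\|_F^2 .$$

In both cases $\langle\nabla\ell(\hat\theta),\Delta\rangle\ge0$. Hence, if $v$ is an eigenvector of norm $\epsilon$ for $\lambda_{\min}(V_T)$,

$$\ell(\hat\theta)+\tfrac12v^\top V_Tv\le\ell(\theta).\tag2$$

For a deterministic pair $(\bar\theta,v)$, Markov's inequality gives

$$\mathbb P_\theta\big(\ell(\bar\theta)+\tfrac12v^\top V_Tv\le\ell(\theta)+1\big)\le e\,\Phi_T(\bar\theta,vv^\top).\tag3$$

It remains to discretize $(\hat\theta,v)$. A uniform grid would be exponentially large when the state explodes, so we adapt the grid to the true system.

Let $\theta$ range over a compact set $S\subset K\cap\mathcal G$, and fix $\gamma>0$. Let $\lambda_i$ be the eigenvalues of $A$ of modulus greater than $e^\gamma$, and $f_i$ corresponding unit eigenvectors. By compactness, these eigenvalues are uniformly separated and their spectral projections are uniformly bounded. Let $\zeta_i(t)$ be the coordinate of $x_t$ along $f_i$. Solve the dynamics backward in these coordinates and forward in the others. On $\mathcal T$, this gives

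$$x_t=\sum_i\zeta_i(T)\lambda_i^{t-T}f_i+O(e^{2\gamma T}),\qquad t\le T.\tag4$$

Put $Z=[z_0\cdots z_{T-1}]$, and define $k_i$ by $2^{k_i}\le1+|\zeta_i(T)|<2^{k_i+1}$. On $\mathcal T$, each $k_i$ takes $O(T)$ values. The sequences $(\lambda_i^{t-T})_{t<T}$ are uniformly linearly independent, since their last entries form a Vandermonde matrix. Thus, for large $T$ and every $(d+1)\times(d+p)$ matrix $M$, the quantity $\|MZ\|_F+\|M\|_F$ is within a factor $e^{3\gamma T}$ of

$$N_k(M)=\|M\|_F+\sum_i2^{k_i}\|M(f_i,0)\|.$$

Associate with $(\bar\theta,v)$ the matrix $M$ that stacks $\bar\theta-\theta$ and $v^\top$. On $\mathcal T$ we have $\ell(\theta)\le T^3/2$. So the pair in (2) satisfies $\|MZ\|_F\le3T^{3/2}$, and hence $N_k(M)\le e^{4\gamma T}$.

For each $k$, consider the pairs with $\bar\theta\in K_0$, $\|v\|=\epsilon$ and $N_k(M)\le e^{4\gamma T}$. Take an $e^{-4\gamma T}$-net of this set in the norm $N_k$. By volume comparison, it has at most $(3e^{8\gamma T})^{(d+1)(d+p)}$ points. Passing to the nearest point changes the left side of (2) by at most one. Summing (3) over these nets and letting $\gamma\to0$ gives:

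**Proposition 2.** *For every compact $S\subset K\cap\mathcal G$, uniformly over policies, the error of $\hat\theta$ on $S$ is at most*

$$e^{o(T)}\sup_{\bar\theta\in K_0,\ \|v\|=\epsilon}\Phi_T(\bar\theta,vv^\top)+e^{-T^2/5}.$$

Ordinary least squares, which does not use $\theta_\star$, obeys the same bound with $K_0$ replaced by the ball of radius $4\epsilon$. Indeed, (2) then holds at the point at distance $\epsilon$ from $\theta$ on the segment joining $\theta$ to the estimate.

### C. Optimizing the Bounds

Let $p=0$. Integrating the Gaussian noise backward in time gives

$$\Phi_T(\bar A,vv^\top)=\prod_{t<T}\det(I+P_t)^{-1/2},\qquad P_{t+1}=vv^\top+\bar A^\top P_t(I+P_t)^{-1}\bar A,$$

with $P_0=0$. This is the Riccati recursion of the linear quadratic regulator with input matrix $I$. It increases to its smallest positive semidefinite fixed point $P$. If $(\bar A,v^\top)$ is observable, then $A_c=(I+P)^{-1}\bar A$ is stable [18]. Define

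$$R(\bar A,v)=\tfrac12\log\det(I+P),\qquad E=\min_{\bar A\in K_0,\ \|v\|=\epsilon}R(\bar A,v).\tag5$$

The continuous functions $-T^{-1}\log\Phi_T$ increase to $R$. So the minimum in (5) is attained and is the limit of their minima. Also $E\ge\frac12\log(1+\epsilon^2)$. By Proposition 2, $\hat\theta$ has error at most $e^{-TE+o(T)}$ on every compact subset of $K\cap\mathcal G$.

For the converse we need a second expression for $R$. Put $F(\phi)=(e^{i\phi}I-\bar A)^*(e^{i\phi}I-\bar A)$. The Riccati equation is equivalent to

$$F(\phi)+vv^\top=(e^{i\phi}I-A_c)^*(I+P)(e^{i\phi}I-A_c).$$

Project orthogonally along the unobservable subspace, take log-determinants, and apply Jensen's formula. This gives

$$R(\bar A,v)=\frac1{4\pi}\int_0^{2\pi}\log\big(1+\|v^\top(e^{i\phi}I-\bar A)^{-1}\|^2\big)\,d\phi+\sum_{\lambda}\log|\lambda|,\tag6$$

where the sum runs over the explosive eigenvalues of the observable part of $(\bar A,v^\top)$, with multiplicity. Equivalently,

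$$R(\bar A,v)=\min_W\Big\{\frac1{4\pi}\int_0^{2\pi}\log\det\big(F(\phi)+vv^\top\big)\,d\phi-\log\big|\det\bar A|_W\big|\Big\},\tag7$$

where $W$ ranges over the $\bar A$-invariant subspaces of $v^\perp$. The minimum is attained at the explosive part of the unobservable subspace. The integral is upper semicontinuous in $(\bar A,v)$ by Fatou's lemma.

Call $(\bar A,v)$ *strictly feasible* if $\|v\|>\epsilon$ and $\|\bar A-\theta_\star\|_F^2+\|v\|^2<9\epsilon^2$. Since $\Phi_T\ge e^{-TR}$, Proposition 1 gives $\delta_T\ge ce^{-TR(\bar A,v)}$ for each such pair.

*The case $K\subset\mathcal G$.* Take a minimizer in (5), and move $\bar A$ slightly toward the center. The subspace $W$ in (7) belongs to simple eigenvalues, so it moves continuously. Keep $v$ orthogonal to it, and lengthen $v$ slightly. By (7), we obtain strictly feasible pairs with $R\le E+\gamma$, for any $\gamma>0$.

*An arbitrary center.* Jensen's inequality gives $R(\bar A,cv)\le c^2R(\bar A,v)$ for $c\ge1$. Hence $E/\epsilon^2$ is nonincreasing in $\epsilon$, and it is continuous outside a countable set. At a continuity point, take a minimizer for a slightly smaller accuracy and lengthen $v$. This again gives a strictly feasible pair with $R\le E+\gamma$.

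We can also place almost all of the circle of Section IV-A in $\mathcal G$. Perturb the diagonal blocks of $\bar A$ relative to $W\oplus W^\perp$ so that its eigenvalues are distinct. The discriminant of $\bar A+hv^\top$ is then a nonzero polynomial in $h\in\mathbb R^d$. By Fubini's theorem, for almost every small $h$, almost every point of the circle translated by $hv^\top$ lies in $K\cap\mathcal G$.

These perturbations keep $W$ invariant, so they increase $R$ arbitrarily little. Let $S\subset\mathcal G$ be a compact part of the circle that omits a fraction at most $\arccos(\epsilon/r)/(2\pi)$. The proof of Proposition 1 applies to $S$ with half the constant. This completes the proof of our first theorem.

**Theorem 1.** *Let $p=0$, and define $E$ by (5).*

*(i) For every matrix $\theta_\star$ and every $\epsilon$ such that $K\subset\mathcal G$,*

$$\lim_{\delta\to0}\frac{\tau(\delta)}{\log(1/\delta)}=\frac1E,$$

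*and $\hat\theta$ attains this limit.*

*(ii) For every matrix $\theta_\star$ and every $\epsilon$, the estimator $\hat\theta$ has error at most $e^{-TE+o(T)}$ on each compact $S\subset K\cap\mathcal G$. Except for countably many $\epsilon$, this is optimal: for each $E'>E$ there is such an $S$ on which every estimator has error at least $e^{-TE'}$ for large $T$.*

### D. A Simplified Formula

Let $\sigma$ be the least singular value of $\bar A$, and put $y=\operatorname{tr}P$. Taking traces in the Riccati equation gives $y\ge\epsilon^2+\sigma^2y/(1+y)$. Since $\det(I+P)\ge1+y$, solving this inequality yields $R\ge\psi(\sigma)$, where

$$\psi(\sigma)=\log\frac{\sqrt{(1+\sigma)^2+\epsilon^2}+\sqrt{(1-\sigma)^2+\epsilon^2}}2$$

is increasing on $[0,\infty)$. If $v$ is a left eigenvector of $\bar A$ with real eigenvalue $\lambda$, the recursion is scalar and $R=\psi(|\lambda|)$. Subtracting a multiple of $vv^\top$ moves this eigenvalue toward zero by any amount up to $\sqrt8\epsilon$ within $K_0$. Therefore:

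**Corollary 1.** *Let $\sigma_\star$ be the least singular value of $\theta_\star$. Then $E\ge\psi\big((\sigma_\star-\sqrt8\epsilon)_+\big)$, with equality if $\theta_\star$ has a real eigenvalue of modulus $\sigma_\star$. In particular, equality holds for every symmetric matrix.*

### E. Examples

**Stable systems.** Let $\Gamma=\sum_{k\ge0}\theta_\star^k(\theta_\star^k)^\top$. By (6) and Parseval's identity, $E\sim\epsilon^2\lambda_{\min}(\Gamma)/2$ as $\epsilon\to0$. In this limit the sample complexity is four times the bound (1).

**Scaled orthogonal systems.** Let $\theta_\star=\alpha O$, where $\alpha>0$ and $O$ is orthogonal with distinct eigenvalues, one of them real. For small $\epsilon$, Theorem 1(i) applies and $E=\psi(\alpha-\sqrt8\epsilon)$.

- For $\alpha=1$, we get $1/E\sim(6+4\sqrt2)/\epsilon$. The bound (1) only requires a duration of order $\sqrt{\log(1/\delta)}/\epsilon$.
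- For $\alpha>1$, we get $E\to\log\alpha$. The bound (1) only grows as $\log\log(1/\delta)$.

## V. Sample Complexity for Controlled Systems

Let $p\ge1$. We assume throughout this section:

**(H)** $K\subset\mathcal G$, and no system in $K$ has an eigenvalue of modulus one.

The number $j$ of explosive eigenvalues $\lambda_1,\dots,\lambda_j$ is then constant on $K$. Let $\rho>1$ be their least modulus over $K$, with $\rho=\infty$ if $j=0$.

### A. The Risk-Sensitive Control Problem

For $\theta\in K$, let $W$ be the explosive invariant subspace and $\Pi$ the orthogonal projection onto $W^\perp$. With $q$ the backward shift, define

$$b(q)=\frac{b_+(q)}{b_-(q)},\qquad b_+(q)=\prod_i(1-\lambda_iq),\qquad b_-(q)=\pm\prod_i(\lambda_i-q),$$

where the sign makes $b(0)>0$. This filter is real, causal and stable. It is all-pass, meaning that $|b|=1$ on the unit circle. The *reduced system* is

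$$\xi_{t+1}=\Pi(A\xi_t+B\tilde u_t+\nu_t),\qquad\tilde u=b(q)u,\qquad\tilde z_t=(\xi_t,\tilde u_t).\tag8$$

Here $\nu$ is standard Gaussian white noise, and $u_t\in\mathcal U$ may depend on its past and on a random seed. The reduced system is exponentially stable, uniformly over $K$. If $j=0$, it is the original system.

Call $(\theta,Q)$ *admissible* if $Q\succeq0$ vanishes on $W\times\{0\}$. Starting from zero, set

$$J_L(\theta,Q)=-\log\ \inf_{\text{policies}}\ \mathbb E\exp\Big(-\frac12\sum_{t<L}\tilde z_t^\top Q\tilde z_t\Big).$$

Let $s$ denote the full state, consisting of $\xi$ and the state of the filter, and let $J_L(s)$ be the value started from $s$. Dynamic programming gives an optimal state feedback and the recursion

$$J_{L+1}(s)=\max_{u\in\mathcal U}\Big\{\tfrac12\tilde z^\top Q\tilde z-\log\mathbb E\,e^{-J_L(s^+)}\Big\}.$$

Marginals of log-concave functions are log-concave [19], so $J_L(s)$ is convex by induction. It is even because $\mathcal U=-\mathcal U$. Hence $J_L(s)\ge J_L(0)$. It follows that $J_L(\theta,Q)$ is superadditive in $L$. Jensen's inequality gives $J_L\le CL$.

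Now run two admissible pairs at distance $\kappa$ with the same inputs and noise. By stability, their costs differ by at most $C\kappa(L+\sum_t\|\nu_t\|^2)$. The expectations are at least $e^{-CL}$, so the event $\sum_t\|\nu_t\|^2>C'L$ can be discarded for a large constant $C'$. Thus the two values of $J_L$ differ by at most $C\kappa L+1$ for large $L$. With Fekete's lemma, this proves:

**Lemma 1.** *We have $J_L(s)\ge J_L(0)$. On bounded sets of admissible pairs, $J_L/L$ converges uniformly to the continuous function $J=\sup_LJ_L/L$.*

The exponent for controlled systems is

$$E=\min_\Omega J,\qquad\Omega=\{(\theta,Q)\text{ admissible}:\ \theta\in K_0,\ \operatorname{tr}Q=\epsilon^2\}.\tag9$$

It is positive, because i.i.d. symmetric inputs spanning $\mathbb R^p$ add a fresh nonconstant term to $Q^{1/2}\tilde z_t$ at each step $t\ge1$. Choosing $Q$ supported on the input coordinates shows that $E\le\frac{\epsilon^2}2\max_{u\in\mathcal U}\|u\|^2$.

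### B. An Adaptive Policy

In (9), the controller is told $(\theta,Q)$. We now remove this knowledge for the reduced system.

Let $\Omega'\subset\Omega$ be a compact convex set on which $W$ and $b$ are constant. Consider a horizon $N\le T$ and an initial state with $\|\xi_0\|=O(T)$. The filter state is always bounded. With $\varphi$ the standard Gaussian density on $W^\perp$, define the loss of $\omega=(\theta,Q)\in\Omega'$ by

$$c_t(\omega)=-\log\varphi(\xi_{t+1}-\Pi\theta\tilde z_t)+\tfrac12\tilde z_t^\top Q\tilde z_t .$$

This loss is convex in $\omega$. The expectation that we need to bound is the integral of $\exp(-\sum_tc_t(\omega))$ over trajectories.

Fix $0<\gamma<E/2$, and choose $L$ with $J_L\ge L(E-\gamma)$ on $\Omega$. Let $\mathcal N$ be a $T^{-3}$-net of $\Omega'$ of polynomial size, and let $\eta\in(0,1]$ be chosen below.

**Policy.** Work in blocks of $L$ steps. At the start of block $k$, form the distribution $\mu_k(\omega)\propto\exp(-\eta\sum_{t<kL}c_t(\omega))$ on $\mathcal N$. During the block, use the optimal $L$-step feedback for the barycenter $\omega_k$ of $\mu_k$.

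We ignore the cost of a final incomplete block. Let $c^{(k)}$ be the total loss in block $k$, and put $g_k=(\int e^{-\eta c^{(k)}}d\mu_k)^{1/\eta}$. Telescoping gives

$$\max_{\omega\in\mathcal N}e^{-\sum_kc^{(k)}(\omega)}\le|\mathcal N|^{1/\eta}\prod_kg_k.\tag{10}$$

Since $g_k\le\int e^{-c^{(k)}}d\mu_k$, the integral of $g_k$ over the next $L$ states is at most one.

Call a block *good* if it starts with $\|\xi\|\le r_1$. For a good block, split that integral according to whether all $L$ states have norm at most $r_2$.

- On the bounded part, $|c^{(k)}|\le D$ for a constant $D$. Hoeffding's lemma and convexity give $g_k\le\exp(-c^{(k)}(\omega_k)+\eta D^2/2)$. By Lemma 1, this part contributes at most $\exp(-L(E-\gamma)+\eta D^2/2)$.
- The other part contributes at most the largest probability, over models and policies, of leaving the ball of radius $r_2$ during the block.

Given $r_1$, choose $r_2$ large and then $\eta$ small. The integral over a good block is then at most $e^{-L(E-2\gamma)}$. Integrating successively, $\prod_kg_k$ has integral at most $e^{-nL(E-2\gamma)}$ over the trajectories with at least $n$ good blocks.

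Now fix $\omega\in\Omega'$. Except with probability $e^{-(E+1)T}$, its noise satisfies $\sum_t\|\nu_t\|^2\le CT$. On this event, stability shows that at most $O(\log T)+CT/r_1^2$ blocks are not good. This is at most $\gamma T/L$ if $r_1$ is large. Moreover $\sum_t\|\tilde z_t\|^2=O(T^2)$, so replacing $\omega$ by its nearest net point changes the total loss by $o(1)$. Applying (10) and renaming $\gamma$, we obtain:

**Lemma 2.** *For every $\gamma>0$ and all large $T$, there is a feedback policy, depending on $\Omega'$ but not on $(\theta,Q)\in\Omega'$, under which*

$$\mathbb E_\theta\exp\Big(-\frac12\sum_{t<N}\tilde z_t^\top Q\tilde z_t\Big)\le e^{-NE+\gamma T}.$$

*The bound is uniform in $\Omega'$, $(\theta,Q)$, $N\le T$ and the initial state.*

If $j=0$, we take $\Omega'=\Omega$. Proposition 2 then gives $\delta_T\le e^{-TE+o(T)}$.

### C. Attaining the Exponent with Explosive Modes

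Let $j\ge1$. The controller cannot compute $\Pi x_t$, since its error in locating $W$ is multiplied by an exploding state. It can, however, compute a filtered version.

Put $H=e^{\log^2T}$ and $m=\lceil\log^3T\rceil$. Call a quantity *negligible* if it is $O(T^{-k})$ for every $k$, uniformly over the systems and policies considered. We record two facts valid on $\mathcal T$.

First, the derivation of (4) now gives

$$x_k=\sum_i\zeta_i(t)\lambda_i^{k-t}f_i+O(T),\qquad k\le t.\tag{11}$$

Let $X_t=[x_{t-1}\cdots x_{t-j}]$. By (11), its least singular value $\sigma_j(X_t)$ is comparable to $\min_i|\zeta_i(t)|$, up to an additive $O(T)$. Once $\sigma_j(X_t)\ge H$, every $|\zeta_i|$ keeps growing, and the column space of $X_t$ stays negligibly close to $W$.

Second, extend all sequences by zero to negative times, and let a tilde denote application of $b(q)$. Since $b_+$ cancels each explosive mode, $b_+(q)x_t$ and $\tilde x_t$ are $O(T)$. The process $\xi=\Pi\tilde x$ satisfies (8) with noise $\tilde w$.

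**Policy.** Apply a fixed input until the first time $t_0$ at which $\sigma_j(X_{t_0})\ge H$. Compute the estimate $\theta^0$ of Section IV-B at that time, and its associated $W^0,\Pi^0,b^0$. For $t\ge t_0$, let $y_t$ be the component of $x_t$ orthogonal to the columns of $X_t$. Set $y_t=0$ before $t_0$, and form

$$o_t=\Pi^0\,b^0_-(q)^{-1}y_t+T^{-4}\chi_t,$$

where the $\chi_t$ are independent standard Gaussian vectors in $(W^0)^\perp$. Keep the input fixed until $t_1=t_0+m$. Then run the policy of Lemma 2, with $o_t$ in the role of $\xi_t$, on the convex set

$$\Omega'=\{(\theta,Q)\in\Omega:\ A=A^0\text{ on }W^0\}.$$

We bound $\Phi_T(\bar\theta,vv^\top)$ for $\bar\theta\in K_0$ and $\|v\|=\epsilon$. Events of probability $e^{-cT^2}$ may be discarded. So may the event $v^\top V_Tv>T^2$.

*Waiting time.* Under a fixed input, the real or imaginary part of each $\zeta_i(t)$ is Gaussian with standard deviation at least $c\rho^t$. Hence

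$$\mathbb P_{\bar\theta}\big(t_0\ge t,\ \|w_k\|\le T\text{ for }k<t\big)\le CH\rho^{-t}.\tag{12}$$

Condition on the history at $t_0$, and suppose that $t_1\le T$.

*The class $\Omega'$.* Since $\ell(\theta^0)\le\ell(\bar\theta)$ at time $t_0$, the matrix $(A^0-\bar A)X_{t_0}$ is polynomially bounded. So is the product of the state part of $v^\top$ with $X_{t_0}$. Thus both $A^0-\bar A$ and $v^\top$ are negligible on $W$. By the spectral gap in (H), $W^0$ and $b^0$ are negligibly close to $W$ and $b$.

If an affine space meets a ball and passes within $\kappa$ of one of its points, then their intersection passes within $O(\sqrt\kappa)$ of that point. Therefore $\Omega'$ contains a pair $(\theta',v'v'^\top)$ negligibly close to $(\bar\theta,vv^\top)$.

*The observations.* The vector $x_t-b_+(q)x_t$ is a combination of the columns of $X_t$. Hence $y_t-\Pi b_+(q)x_t$ is negligible for $t\ge t_0$. By stability of $1/b_-$, the difference $o_t-T^{-4}\chi_t-\xi_t$ is negligible for $t\ge t_1$.

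Replace the terms of $w$ before $t_0$ by an independent Gaussian sequence with infinite past, and apply $b(q)$. The result $\nu$ is white and independent of the conditioning. It differs from $\tilde w$ by an exponentially decaying transient, of size $O(T)$ off an event that we discard. Let $\xi^\circ$ be the reduced system of $\theta'$, started at $\xi^\circ_{t_0}=0$ and driven by $\nu$ and $b^0(q)u$. For $t\ge t_1$,

$$o_t=\xi_t^\circ+T^{-4}(\chi_t+h_t),$$

with $h_t$ negligible. Given the noises, $h_t$ depends only on the earlier $\chi$'s.

The map $\chi\mapsto\chi+h$ is therefore triangular with unit Jacobian. Where all $\|\chi_t\|\le T$, it changes the Gaussian density by a factor $1+o(1)$. At this cost we may set $h=0$.

Extend $o$ by $\xi^\circ$ on $[t_0,t_1)$. It now follows the reduced dynamics of $\theta'$, with a Gaussian noise sequence whose covariance lies between $I$ and $(1+CT^{-8})I$. On the retained event this sequence has squared norm $O(T^3)$. There, its density is at most $1+o(1)$ times that of white noise. So Lemma 2 applies from time $t_1$, at the cost of a bounded factor.

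*The cost.* A causal all-pass filter is a contraction on every initial interval. Thus

$$v^\top V_Tv\ge\sum_{t<T}\big(v^\top b(q)z_t\big)^2\ge\sum_{t_1\le t<T}\big(v'^\top(o_t,b^0(q)u_t)\big)^2-o(1).$$

The conditional expectation is therefore at most $Ce^{-(T-t_1)E+\gamma T}$. Sum over $t_0$ using (12), which also covers the case $t_1>T$. Proposition 2 then yields

$$\delta_T\le\exp\big(-T\min(E,\log\rho)+o(T)\big).\tag{13}$$

### D. The Converse

Fix an algorithm and $\gamma>0$. By Lemma 1, there is an admissible pair $(\bar\theta,Q)$ such that

$$J(\bar\theta,Q)\le E+\gamma,\qquad\operatorname{tr}Q>\epsilon^2,\qquad\|\bar\theta-\theta_\star\|_F^2+\operatorname{tr}Q<9\epsilon^2 .$$

If $j=0$, Proposition 1 gives error at least $ce^{-T(E+\gamma)}$. For $j\ge1$, we must also show that no policy can avoid the filter.

Let the columns of $U$ be an orthonormal basis of $W$. Draw $G\in\mathbb R^{d\times j}$ with i.i.d. $\mathcal N(0,H^{-2})$ entries, and let the system be $\theta_G=[\bar A+GU^\top\ \ \bar B]$. Add the condition $\|G\|_F\le T/H$ to $\mathcal T$, whose complement still has probability at most $e^{-cT^2}$.

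Let $Q_G$ be the compression of $Q$ to $W_G^\perp\times\mathbb R^p$. On $\mathcal T$, the pair $(\theta_G,Q_G)$ is negligibly close to $(\bar\theta,Q)$. Averaging Proposition 1 over $G$, the error is at least

$$c\,\mathbb E\big[\mathbf 1_{\mathcal T}\exp(-\tfrac12\operatorname{tr}Q_GV_T)\big].\tag{14}$$

Prolong the experiment to time $T+m$ with a fixed input. Below, $\lambda_i$, $\zeta_i$, $b$ and $\xi$ refer to $\theta_G$.

*Forcing the explosion.* Choose a vector $\bar w$ whose explosive coordinates are all sufficiently large. Suppose that

$$\|w_0-\bar w\|\le1,\qquad\|w_t\|\le1\quad(1\le t<m).\tag{15}$$

Since inputs are bounded, every $|\zeta_i|$ then grows geometrically, and $\sigma_j(X_m)\ge e^{cm}$.

Let $\mathcal A$ be the event that the residuals $w'_t=x_{t+1}-\theta_{G'}z_t$ satisfy (15) for *some* $G'$ with $\|G'\|_F\le T/H$. This event is determined by the observations up to time $m$, and $\mathbb P(\mathcal A)\ge e^{-Cm}$. On $\mathcal A\cap\mathcal T$, we have $|\zeta_i(t)|\ge e^{cm}$ for all $t\ge m$.

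On the same event, $w'_t-w_t=(G-G')U^\top x_t$ is $O(T)$ for $t<m$. By (11), this difference equals $\sum_i\kappa_i\lambda_i^{t-m}$ plus a negligible term. The Vandermonde bound gives $\kappa_i=O(T)$. The filter $b$ annihilates these exponentials, up to a negligible initial transient. Consequently,

$$\tilde w_t=O(1)\qquad(t<m).\tag{16}$$

*The innovations.* The equation $x_{t+1}-\bar\theta z_t=GU^\top x_t+w_t$ is a Gaussian linear regression with a Gaussian prior. Its normalized prediction errors $\nu_t$ are i.i.d. standard Gaussian and independent of the seed. Together with the seed, they generate the observations.

These errors are recursive residuals [20], which have the following explicit form. Let $D_t$ be the design matrix with rows $HI_j$ followed by $x_0^\top U,\dots,x_t^\top U$. Project the last coordinate vector onto the orthogonal complement of its columns, and normalize. Then $\nu_t$ is the combination of the columns of $[-HG,w_0,\dots,w_t]$ with these weights.

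Index the rows by their lag from $t$. For $t\ge m$, (11) and $|\zeta_i(t)|\ge e^{cm}$ show that the column space of $D_t$ is negligibly close to the span of the sequences $(\lambda_i^{-k})_{k\ge0}$. The orthogonal complement of that span consists of the square-summable power series vanishing at every $1/\lambda_i$, that is, of the multiples of $b$. Multiplication by $b$ is an isometry, so the projection of $1$ onto this complement is $b(0)b$. The normalized weights are thus the coefficients $b_k$ of $b$, up to a negligible error. On $\mathcal A\cap\mathcal T$,

$$\nu_t-\tilde w_t\ \text{ is negligible}\qquad(m\le t<T+m).\tag{17}$$

*Comparison with the reduced system.* The sequence $Q_G^{1/2}z_t$ is $O(T)$. The inverse of $b$ is its anticausal adjoint, whose coefficients decay exponentially. Hence

$$\operatorname{tr}Q_GV_T\le\sum_{t<T+m}(\xi_t,\tilde u_t)^\top Q_G(\xi_t,\tilde u_t)+o(1).$$

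Start the reduced system of $\bar\theta$ from zero at time $m$, and drive it with $\nu$ and the actual inputs. Let $Y$ be half the sum of its quadratic costs under $Q$ over $T$ steps. By (16), (17) and stability, its trajectory differs from $(\xi_t,\tilde u_t)$ by $O(\sqrt m)$ in $\ell^2$. So on $\mathcal A\cap\mathcal T$,

$$\tfrac12\operatorname{tr}Q_GV_T\le(1+\gamma)Y+Cm.$$

Given the history at time $m$, the inputs form a valid policy for this reduced system. Lemma 1 and Jensen's inequality bound the conditional expectation of $e^{-(1+\gamma)Y}$ below by $e^{-(1+\gamma)T(E+\gamma)}$. Therefore (14) is at least

$$e^{-Cm}\big(e^{-Cm}e^{-(1+\gamma)T(E+\gamma)}-e^{-cT^2}\big).$$

Letting $\gamma\to0$ and combining with (13), we have proved our second theorem.

**Theorem 2.** *Assume (H), and define $E$ by (9). Then*

$$\min(E,\log\rho)\le\liminf_{T\to\infty}\frac{-\log\delta_T}T\le\limsup_{T\to\infty}\frac{-\log\delta_T}T\le E.$$

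*In particular, if $K$ is stable or $\epsilon^2\max_{u\in\mathcal U}\|u\|^2\le2\log\rho$, then*

$$\lim_{\delta\to0}\frac{\tau(\delta)}{\log(1/\delta)}=\frac1E .$$

*These conditions hold for Lebesgue-almost every $\theta_\star$ and all sufficiently small $\epsilon$.*

### E. High Accuracy and an Example

For the reduced system of $\theta_\star$, let

$$\Lambda_L=\frac1L\sup_{\text{policies}}\lambda_{\min}\Big(\mathbb E\sum_{t<L}\tilde z_t\tilde z_t^\top\Big),$$

with the eigenvalue taken on $W^\perp\times\mathbb R^p$. Randomization makes the set of attainable matrices convex, so the minimax theorem exchanges this supremum with the minimum over $Q$.

Jensen's inequality and Lemma 1 then give $2E/\epsilon^2\le\liminf_L\Lambda_L$. Conversely, $J\ge J_L/L$, and a first-order expansion at fixed $L$ gives $\liminf_{\epsilon\to0}2E/\epsilon^2\ge\Lambda_L$. Hence:

**Corollary 2.** *If $\theta_\star\in\mathcal G$ has no eigenvalue of modulus one, then $\lim_{\epsilon\to0}2E/\epsilon^2=\lim_{L\to\infty}\Lambda_L$.*

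For a stable system, this is the design problem proposed in [1]. The following example shows that the filter can strictly lower the value. Take

$$A=\begin{bmatrix}2&0&0\\0&0&1/4\\0&2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\\beta\\0\end{bmatrix},\qquad\mathcal U=[-10,10],$$

with $\beta>0$ small. Write $\langle\cdot\rangle$ for long-run average expectations. Taking second moments in the dynamics gives

$$\langle\xi_2^2\rangle=\tfrac{17}{12}+\tfrac{2\beta}3\langle\xi_3\tilde u\rangle+O(\beta^2).$$

The same identity holds for the unfiltered system. At $\beta=0$, the third coordinate has stationary variance $20/3$.

In the original system, choose $u=10\operatorname{sign}(x_3)$. At each time, $x_1$, $x_2$ and $(x_3,u)$ are centered and independent. The long-run second moment matrix of $(x_3,u)$ exceeds $2I$. Thus

$$\lim_{T\to\infty}\frac{\lambda_{\min}(\mathbb EV_T)}T=\frac{17}{12}+\frac{20\beta}3\sqrt{\frac2\pi\cdot\frac{20}3}+O(\beta^2).$$

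In the reduced system, $b(q)=(1-2q)/(2-q)$ and $\langle\xi_3\tilde u\rangle=\langle u_t\sum_kb_k\xi_{3,t+k}\rangle$. At $\beta=0$, the inner sum is Gaussian with stationary variance $20/3$. It contains $\nu_{3,t}$, which is independent of $u_t$, with coefficient $\sum_{l\ge0}2^{-l}b_{2l+1}=-6/7$. Choosing $Q$ on the second coordinate gives

$$\frac{2E}{\epsilon^2}\le\frac{17}{12}+\frac{20\beta}3\sqrt{\frac2\pi\Big(\frac{20}3-\frac{36}{49}\Big)}+O(\beta^2).$$

For small $\beta$, this is strictly below the value for the known system. The gap does not vanish as $\epsilon\to0$.

## VI. Concluding remarks

We have determined the high-confidence sample complexity of linear system identification, together with an optimal estimator and an optimal control policy. The upper bounds hold in every dimension, but our matching lower bound uses $d\ge3$. We have not determined the uniform exponent when the neighborhood contains repeated eigenvalues on or outside the unit circle. For controlled systems, neighborhoods that meet the unit circle and the regime $E>\log\rho$ also remain open. Finally, the $o(T)$ terms depend on the system and its dimension, and we make no claim that the policy can be computed efficiently.
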